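# Extension of weakly continuous strict pseudo-contractions in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extragradient methods with infeasible iterates evaluate a mapping outside the closed convex set on which it is given. We determine the closed convex subsets of a real Hilbert space from which every weakly sequentially continuous strict pseudo-contraction extends to a mapping of the same kind on the whole space. They are exactly the sets whose metric projection is weakly sequentially continuous, and a bounded set qualifies only if it is compact. On every other closed convex set, some weakly sequentially continuous contraction of the set into itself has no weakly sequentially continuous pseudo-contractive extension. We also show that a weakly sequentially continuous retraction onto a bounded, non-compact, closed convex set has modulus of continuity at least of order $\sqrt t$. Finally, we construct a bounded closed convex subset of $\ell_2$ with a weakly sequentially continuous self-contraction that has no extension which is both weakly sequentially and uniformly continuous.

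**Keywords** Strict pseudo-contraction · Weak sequential continuity · Kirszbraun's theorem · Metric projection · Variational inequalities

**Mathematics Subject Classification** 47H09 · 47H05 · 46C05 · 54C20

## 1 Introduction

Let $\mathbb K$ be a non-empty closed convex subset of a real Hilbert space $\mathbb E$. This paper concerns mappings $\mathcal T:\mathbb K\to\mathbb E$ with the following two properties.

(T1) $\mathcal T$ is a *$\kappa$-strict pseudo-contraction* [4] for some $\kappa\in[0,1)$:
$$\|\mathcal Tx-\mathcal Tx'\|^2\le\|x-x'\|^2+\kappa\|(x-\mathcal Tx)-(x'-\mathcal Tx')\|^2,\quad\forall\,x,x'\in\mathbb K.$$

(T2) $\mathcal T$ is *weakly sequentially continuous* (w.s.c.): $x_n\rightharpoonup x$ in $\mathbb K$ implies $\mathcal Tx_n\rightharpoonup\mathcal Tx$.

To find a fixed point of such a mapping $\mathcal T:\mathbb K\to\mathbb K$, Rehman, Gibali, Kumam and Sitthithakerngkiet [12, Corollary 4.1] use the following variant of the subgradient extragradient method [5]:
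$$\begin{cases}y_n=P_{\mathbb K}[x_n-\zeta(x_n-\mathcal Tx_n)],\\ p_n=P_{\mathbb E_n}[x_n-\zeta(y_n-\mathcal Ty_n)],\\ x_{n+1}=(1-\phi_n-\varphi_n)x_n+\phi_np_n.\end{cases}\tag{1}$$
Here $\mathbb E_n$ is a half-space containing $\mathbb K$. Both the second and the third step can leave $\mathbb K$, while the next iteration needs $\mathcal Tx_{n+1}$. So $\mathcal T$ has to be extended.

Without (T2), extension is well understood. By the theorem of Kirszbraun and Valentine [9,13], Lipschitz mappings between Hilbert spaces extend with the same constant. Uniformly continuous mappings on convex sets extend as well [6]; see [7] for a recent account. On a closed convex set one can simply compose with $P_{\mathbb K}$. However, $P_{\mathbb K}$ need not be w.s.c., as the unit ball of $\ell_2$ shows [1].

Two earlier results treat the weak and the norm topology together. Matoušková [11] proved that a bounded, weakly continuous, Lipschitz *real-valued* function on a weakly closed subset of a reflexive space has a weakly continuous Lipschitz extension. Thus for scalar functions the defect of $P_{\mathbb K}$ can be circumvented. Benyamini [2] (see also [3, Chap. 2]) studied weakly continuous and uniformly norm-continuous retractions onto *unit balls*. Neither result settles the following question.

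*From which closed convex sets can every mapping satisfying* (T1) *and* (T2) *be extended to the whole space without losing these properties?*

We answer it completely: such extensions always exist if and only if $P_{\mathbb K}$ is w.s.c. (Theorem 3.1). The answer is the same if one extends only w.s.c. contractions of $\mathbb K$ into itself and accepts any w.s.c. pseudo-contraction as an extension.

We then drop pseudo-contractivity of the extension. If its values must stay in a bounded non-compact $\mathbb K$, even the identity has no w.s.c. extension with modulus of continuity $o(\sqrt t)$ (Theorem 3.2). This carries the square-root obstruction from the Hilbert ball to all such sets. If its values are unrestricted, there is still a bounded $\mathbb K$ on which Kirszbraun's theorem has no weakly continuous version with any modulus of continuity (Theorem 3.3). In particular, Matoušková's theorem fails for Hilbert-valued mappings. To our knowledge these three theorems are new.

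Section 2 collects the tools and Sect. 3 proves the theorems. Section 4 gives consequences for fixed point problems and variational inequalities, and Sect. 5 contains examples.

## 2 Preliminaries

Throughout, $\mathbb K\subset\mathbb E$ is non-empty, closed and convex, and "compact" refers to the norm topology. When two points $x,x'$ are fixed, we write $\Delta x=x-x'$ and $\Delta F=F(x)-F(x')$.

**Lemma 2.1** [1] *The metric projection $P_{\mathbb K}$ is nonexpansive. A point $p\in\mathbb K$ equals $P_{\mathbb K}x$ if and only if $\langle x-p,y-p\rangle\le0$ for all $y\in\mathbb K$.*

**Definition 2.2** A mapping $F$ is a *contraction* if its Lipschitz constant is less than $1$. It is a *pseudo-contraction* if $\langle\Delta F,\Delta x\rangle\le\|\Delta x\|^2$ for all $x,x'$ in its domain. Its *modulus of continuity* is
$$\omega_F(t)=\sup\{\|\Delta F\|:\|\Delta x\|\le t\}.$$

**Lemma 2.3** [4] *A mapping $\mathcal T$ is a $\kappa$-strict pseudo-contraction if and only if $\mathcal N=\kappa I+(1-\kappa)\mathcal T$ is nonexpansive. In that case $\mathcal T$ is a pseudo-contraction.*

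*Proof* Use the identities
$$\|\Delta\mathcal N\|^2=\kappa\|\Delta x\|^2+(1-\kappa)\|\Delta\mathcal T\|^2-\kappa(1-\kappa)\|\Delta x-\Delta\mathcal T\|^2$$
and $I-\mathcal N=(1-\kappa)(I-\mathcal T)$. □

**Lemma 2.4** *If $v_n\rightharpoonup0$ and $\|v_n\|\le M$, then, after passing to a subsequence,*
$$\Big\|\sum_na_nv_n\Big\|\le2M\|a\|_2\quad(a\in\ell_2),\qquad\sum_n\langle v_n,x\rangle^2\le4M^2\|x\|^2\quad(x\in\mathbb E).$$

*Proof* Choose the subsequence so that $|\langle v_k,v_n\rangle|\le M^22^{-k-n}$ for $k\ne n$. Expanding the square gives the first inequality, and the second is its adjoint. □

**Lemma 2.5** *For $\xi\in[0,1]^{\mathbb N}$ put $m_0=0$, $m_n=\max_{k\le n}\xi_k$ and $B_n(\xi)=m_n-m_{n-1}$. Then $B_n\ge0$, $\sum_nB_n\le1$, and*
$$\|B(\xi)-B(\xi')\|_2\le2\|\xi-\xi'\|_2.$$

*Proof* Only the last claim needs proof, and it suffices to consider $N$ coordinates. The possible orderings of the coordinates divide $[0,1]^N$ into finitely many closed convex regions. On each of them $B$ is linear, and its non-trivial coordinates are $\xi_{n_1},\ \xi_{n_2}-\xi_{n_1},\ \xi_{n_3}-\xi_{n_2},\dots$ for fixed indices $n_1<n_2<\cdots$. Such a linear map has norm at most $2$. Now split the segment $[\xi,\xi']$ according to the regions. □

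**Lemma 2.6** *For $\varepsilon>0$ and $z\in\mathbb E$ put $\Phi(z)=z/\max\{\|z\|,\varepsilon\}$ and $J(z)=z-\varepsilon\Phi(z)$. Then*
$$\|Jz-Jz'\|^2\le\|z-z'\|^2-\varepsilon\max\{\|z\|,\|z'\|\}\,\|\Phi z-\Phi z'\|^2.$$

*Proof* Let $m=\max\{\|z\|,\varepsilon\}$ and $m'=\max\{\|z'\|,\varepsilon\}$. Since $z=m\Phi z$ and $z'=m'\Phi z'$,
$$2\langle z-z',\Phi z-\Phi z'\rangle=(m+m')\|\Phi z-\Phi z'\|^2+(m-m')(\|\Phi z\|^2-\|\Phi z'\|^2).$$
The last term is non-negative, because $m$ and $\|\Phi z\|$ are non-decreasing functions of $\|z\|$. Hence
$$\|Jz-Jz'\|^2\le\|z-z'\|^2-\varepsilon(m+m'-\varepsilon)\|\Phi z-\Phi z'\|^2,$$
and $m+m'-\varepsilon\ge\max\{m,m'\}$. □

**Lemma 2.7** (Hilbert's inequality [8, Chap. IX]) *The matrix $\big(1/(i+j-1)\big)_{i,j\ge1}$ defines an operator of norm $\pi$ on $\ell_2$.*

## 3 Main results

We first answer the question of the introduction.

**Theorem 3.1** *The following statements are equivalent.*

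(a) *$P_{\mathbb K}$ is w.s.c.*

(b) *For each $\kappa\in[0,1)$, every w.s.c. $\kappa$-strict pseudo-contraction $\mathbb K\to\mathbb E$ extends to a w.s.c. $\kappa$-strict pseudo-contraction $\mathbb E\to\mathbb E$.*

(c) *Every w.s.c. contraction $\mathbb K\to\mathbb K$ extends to a w.s.c. pseudo-contraction $\mathbb E\to\mathbb E$.*

(d) *If $q_n\rightharpoonup q$ in $\mathbb K$, then $\operatorname{dist}(y+q_n-q,\mathbb K)\to0$ for every $y\in\mathbb K$.*

*If $\mathbb K$ is bounded, these statements hold if and only if $\mathbb K$ is compact.*

*Proof* (a)⇒(b). With $\mathcal N$ as in Lemma 2.3, the required extension is
$$\widetilde{\mathcal T}=\frac{\mathcal NP_{\mathbb K}-\kappa I}{1-\kappa}.\tag{2}$$

(b)⇒(c). Take $\kappa=0$.

(d)⇒(a). Let $x_n\rightharpoonup x$. The sequence $q_n=P_{\mathbb K}x_n$ is bounded, so consider a subsequence with $q_n\rightharpoonup q$. Given $y\in\mathbb K$, (d) provides $y_n\in\mathbb K$ with $y_n-q_n\to y-q$ in norm. Thus
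$$0\ge\langle x_n-q_n,y_n-q_n\rangle\to\langle x-q,y-q\rangle.$$
By Lemma 2.1, $q=P_{\mathbb K}x$. Hence the whole sequence converges weakly to $P_{\mathbb K}x$.

A compact set clearly satisfies (d). Conversely, let $\mathbb K$ be bounded and satisfy (d), and suppose that $q_n\rightharpoonup q$ in $\mathbb K$ with $\|q_n-q\|\to r$. For $y\in\mathbb K$,
$$\|y\|^2+r^2=\lim_n\|y+q_n-q\|^2\le\sup_{x\in\mathbb K}\|x\|^2.$$
Taking the supremum over $y$ gives $r=0$. Therefore $\mathbb K$ is compact.

It remains to prove (c)⇒(d), which is the main part. Assuming that (d) fails, we construct a contraction that violates (c).

**Step 1: Normalization.** After a translation, a dilation and passage to a subsequence, we have $q_n,y_0\in\mathbb K$ and $\delta>0$ with
$$q_n\rightharpoonup0,\qquad\|q_n\|\le1,\qquad\operatorname{dist}(y_0+q_n,\mathbb K)\ge2\delta.$$
Then $0\in\mathbb K$, $y_0\ne0$ and $\|q_n\|\ge2\delta$. In particular $\mathbb K$ is infinite-dimensional, so some $b_0\in\mathbb K$ is linearly independent of $y_0$. Choose $\lambda\in(0,\frac12]$ with $\lambda(\|y_0\|+1)\le\delta$, and put
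$$y=(1-\lambda)y_0,\qquad w_n=(1-\lambda)q_n,\qquad b=\lambda b_0,\qquad\mathbb D=\operatorname{conv}\{0,b,y\}.$$
Then
$$w_n,\ b+w_n\in\mathbb K,\qquad\mathbb D\subset(1-\lambda)\mathbb K,\qquad\delta\le\operatorname{dist}(y+w_n,\mathbb K)\le\|w_n\|\le1.\tag{3}$$

By Lemma 2.1 there are unit vectors $\nu_n$ with $\langle\nu_n,x\rangle\le\langle\nu_n,y+w_n\rangle-\delta$ for all $x\in\mathbb K$. Along a subsequence, $\nu_n=\nu+v_n$ with $\|\nu\|\le1$, $v_n\rightharpoonup0$ and $\langle v_n,w_n\rangle\to c$. Consequently
$$\langle v_n,x\rangle\le\langle\nu,y-x\rangle+c-\delta+o(1)$$
uniformly in $x\in\mathbb K$. The choice $x=y$ shows that $c\ge\delta$. Passing to a further subsequence, we may assume for all $n$ that
$$\langle v_n,x\rangle\le\langle\nu,y-x\rangle+c-\tfrac34\delta\quad(x\in\mathbb K),\tag{4}$$
$$\langle v_n,b+w_n\rangle\ge c-\tfrac\delta4,\qquad\langle v_n,x\rangle\le\tfrac\delta4\ \ (x\in\mathbb D),\qquad\langle v_k,w_n\rangle\le\tfrac\delta4\ \ (k<n),\tag{5}$$
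and, by Lemma 2.4, that
$$\Big\|\sum_na_nw_n\Big\|\le2\|a\|_2,\qquad\sum_n\langle v_n,x\rangle^2\le16\|x\|^2.\tag{6}$$
Properties (3)–(6) are inherited by subsequences.

**Step 2: Parameters.** Put
$$L=\frac{64}\delta,\qquad C=7+\|y\|^2+\|y-b\|^2,\qquad\gamma=\frac12\Big\|\frac y{\|y\|}-\frac{y-b}{\|y-b\|}\Big\|.$$
Since $y$ and $b$ are linearly independent, $\gamma>0$. Fix $0<\varepsilon<\min\{\frac13,\|y\|,\|y-b\|\}$ so small that $\tau=\sqrt{\varepsilon\delta/2}$ satisfies
$$\tau\le\lambda,\qquad2\tau^2L^2\le1,\qquad(1-\varepsilon^2)\tau\gamma\delta^2>C\varepsilon.\tag{7}$$
Put $\eta=\varepsilon^2/3$. Let $P$ be the orthogonal projection onto $\operatorname{span}\{y,b,\nu\}$, and let $Q=I-P$. As $P$ has finite rank, a final passage to a subsequence gives
$$\sum_n\big(\|Pv_n\|^2+\|Pw_n\|^2\big)\le(\eta\delta/32)^2.\tag{8}$$

**Step 3: The mapping.** Let $\chi:\mathbb R\to[0,1]$ be the continuous function that is $0$ up to $c-\delta/2$, is $1$ from $c-\delta/4$ on, and is affine in between. With $B$ from Lemma 2.5, define
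$$\xi_n(x)=\chi(\langle v_n,x\rangle),\qquad W(x)=\sum_nB_n(\xi(x))\,w_n.$$
Then $W(x)\in\mathbb K$ and $\|W(x)\|\le1$. Each $B_n(\xi(x))$ is a continuous function of finitely many linear functionals, and $\|B\|_2\le1$. So $W$ is w.s.c. by (6). From (5) and $c\ge\delta$ we get
$$W=0\ \text{ on }\mathbb D,\qquad W(b+w_n)=w_n.\tag{9}$$
From (4) we get
$$x\in\mathbb K,\ W(x)\ne0\quad\Longrightarrow\quad\|Px-y\|\ge\langle\nu,y-x\rangle>\delta/4.\tag{10}$$
Lemma 2.5 gives $\|\Delta(B\circ\xi)\|_2\le\frac8\delta\big(\sum_n\langle v_n,\Delta x\rangle^2\big)^{1/2}$. Together with (6) and (8), this yields
$$\|\Delta W\|\le L\|Q\Delta x\|+\eta\|\Delta x\|,\qquad\|P\Delta W\|\le\eta\|\Delta x\|,\qquad\|PW\|\le\eta.\tag{11}$$

With $\Phi$ and $J$ from Lemma 2.6, define on $\mathbb K$
$$U(x)=P_{\mathbb D}\big(y+J(Px-y)\big),\qquad\Theta(x)=\tfrac12\|\Phi(Px-y)-\Phi(-y)\|,$$
$$Y=\tau\Theta W,\qquad\mathcal T=(1-\varepsilon^2)(U+Y).$$
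Note that $0\le\Theta\le1$, $\Theta(0)=0$ and $\Theta(b)=\gamma$. Both $U$ and $\Theta$ are continuous functions of $Px$, so $\mathcal T$ is w.s.c. Moreover, $U(x)+Y(x)\in(1-\lambda)\mathbb K+\lambda\mathbb K=\mathbb K$. Thus $\mathcal T$ maps $\mathbb K$ into itself.

**Step 4: $\mathcal T$ is a contraction.** Let $x,x'\in\mathbb K$. If $W(x)=W(x')=0$, then $\|\Delta U+\Delta Y\|\le\|\Delta x\|$ by Lemma 2.6. Otherwise Lemma 2.6 and (10) give
$$\|\Delta U\|^2+2\tau^2|\Delta\Theta|^2\le\|P\Delta x\|^2.\tag{12}$$
In particular $\tau|\Delta\Theta|\le\|\Delta x\|$. Since $\Delta Y=\tau\,\Delta\Theta\,W(x)+\tau\,\Theta(x')\,\Delta W$, we obtain from (11)
$$\|Q\Delta Y\|\le\tau|\Delta\Theta|+\tau L\|Q\Delta x\|+\eta\|\Delta x\|,\qquad\|P\Delta Y\|\le2\eta\|\Delta x\|.$$
The vectors $\Delta U$ and $Q\Delta Y$ are orthogonal. Hence, by (7) and (12),
$$\begin{aligned}\|\Delta U+\Delta Y\|&\le\big(\|\Delta U\|^2+2\tau^2|\Delta\Theta|^2+2\tau^2L^2\|Q\Delta x\|^2\big)^{1/2}+3\eta\|\Delta x\|\\&\le(1+\varepsilon^2)\|\Delta x\|.\end{aligned}$$
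So $\mathcal T$ has Lipschitz constant at most $1-\varepsilon^4$.

**Step 5: There is no extension.** Suppose that $F:\mathbb E\to\mathbb E$ is a w.s.c. pseudo-contraction extending $\mathcal T$. Consider the following points of $\mathbb D$:
$$a_0=0,\qquad a_1=y+\varepsilon\Phi(-y),\qquad a_2=y+\varepsilon\Phi(b-y),\qquad a_3=b.$$
Their images under $U$ are $-\varepsilon\Phi(-y)$, $y$, $y$ and $b-\varepsilon\Phi(b-y)$. Thus $U(a_{i+1})-U(a_i)=a_{i+1}-a_i$ for $i=0,2$, while $\|a_2-a_1\|\le2\varepsilon$. By (9), the numbers
$$E_i=\|a_{i+1}-a_i\|^2-\langle\mathcal Ta_{i+1}-\mathcal Ta_i,a_{i+1}-a_i\rangle$$
satisfy
$$E_0\le\varepsilon^2\|y\|^2,\qquad E_1\le4\varepsilon^2,\qquad E_2\le\varepsilon^2\|y-b\|^2.\tag{13}$$
Put $a_{i,n}=a_i+(1-(3-i)\varepsilon)w_n$. Since $F$ is a pseudo-contraction,
$$\langle Fa_{i+1,n}-Fa_{i,n},\,a_{i+1}-a_i+\varepsilon w_n\rangle\le\|a_{i+1}-a_i+\varepsilon w_n\|^2.$$
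We have $Fa_{i,n}\rightharpoonup\mathcal Ta_i$, so letting $n\to\infty$ gives
$$\limsup_n\langle Fa_{i+1,n}-Fa_{i,n},w_n\rangle\le\frac{E_i}\varepsilon+\varepsilon.$$
Summing over $i=0,1,2$ and using (13), we find
$$\limsup_n\langle Fa_{3,n}-Fa_{0,n},w_n\rangle\le C\varepsilon.\tag{14}$$

On the other hand, $a_{0,n}=(1-3\varepsilon)w_n$ and $a_{3,n}=b+w_n$ belong to $\mathbb K$, where $F=\mathcal T$. The term $U$ takes values in the compact set $\mathbb D$, so its inner product with $w_n$ tends to $0$. Also $\Theta(a_{0,n})\to0$, $\Theta(a_{3,n})\to\gamma$ and $W(a_{3,n})=w_n$. Hence the left side of (14) is at least $(1-\varepsilon^2)\tau\gamma\delta^2$. This contradicts (7). □

Next, we allow extensions that are not pseudo-contractive but take their values in $\mathbb K$. For the identity of $\mathbb K$, such an extension is a retraction.

**Theorem 3.2** *Let $\mathbb K$ be bounded and not compact, and let $R:\mathbb E\to\mathbb K$ be a w.s.c. retraction. Then there is $d>0$ such that*
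$$\omega_R(t)\ge\sqrt{2dt},\qquad0<t<d.$$
*Consequently, a non-empty bounded closed convex set is the range of a w.s.c. Lipschitz retraction of $\mathbb E$ if and only if it is compact.*

*Proof* For $x\in\mathbb K$ define
$$\rho(x)=\sup\Big\{\limsup_n\|w_n\|:\ x+w_n\in\mathbb K,\ w_n\rightharpoonup0\Big\}.$$
Since $\mathbb K$ is bounded and not compact, we can fix $y\in\mathbb K$ with $\rho(y)>0$.

Let $x,x'\in\mathbb K$ and $t=\|x-x'\|$. If $x+w_n\in\mathbb K$ and $w_n\rightharpoonup0$, then $R(x'+w_n)=x'+w_n'$ with $w_n'\rightharpoonup0$. Also $\|x-x'+w_n-w_n'\|\le\omega_R(t)$, so $\limsup_n\|w_n-w_n'\|^2\le\omega_R(t)^2-t^2$. By symmetry,
$$|\rho(x)-\rho(x')|\le\big(\omega_R(t)^2-t^2\big)^{1/2}.\tag{15}$$

Now let $x\in\mathbb K$ and $\eta>0$. Choose $x_n\rightharpoonup x$ in $\mathbb K$ with $\|x_n-x\|\to r$ and $r^2>\rho(x)^2-\eta^2$. We claim that $\rho(x_n)\le\eta$ for all large $n$.

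Otherwise, along a subsequence, there are $x_{n,k}\in\mathbb K$ with $\|x_{n,k}-x_n\|>\eta$ and $x_{n,k}\rightharpoonup x_n$ as $k\to\infty$. All these vectors lie in a separable closed subspace, on whose bounded sets the weak topology is metrizable. We can therefore choose $k(n)$ so that $u_n=x_{n,k(n)}-x_n$ satisfies $u_n\rightharpoonup0$ and $\langle u_n,x_n-x\rangle\to0$. Then $x_n+u_n\rightharpoonup x$ in $\mathbb K$, which gives $\rho(x)^2\ge r^2+\eta^2$. This contradiction proves the claim.

Since $\|x_n-y\|^2\to\|x-y\|^2+r^2$ and $r\le\rho(x)$, the claim shows that
$$d_0:=\sup_{\eta>0}\operatorname{dist}(y,\{\rho\le\eta\})\quad\text{satisfies}\quad d_0^2\le\|x-y\|^2+\rho(x)^2,\quad\forall\,x\in\mathbb K.\tag{16}$$
Take $z_n\in\mathbb K$ with $\rho(z_n)\to0$ and $\|z_n-y\|\to d_0$.

**Case 1:** $d_0=0$. By (15), $\omega_R(t)\ge\rho(y)$ for all $t>0$. So $d=\rho(y)/2$ works.

**Case 2:** $d_0>0$. Let $0<t<d_0$. For large $n$, let $z_n'\in[z_n,y]$ be at distance $t$ from $z_n$. Apply (16) at $z_n'$, bound $\rho(z_n')$ by (15), and let $n\to\infty$. This gives
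$$d_0^2\le(d_0-t)^2+\omega_R(t)^2-t^2,$$
which is the required estimate with $d=d_0$.

Finally, a compact $\mathbb K$ has the w.s.c. nonexpansive retraction $P_{\mathbb K}$, by Theorem 3.1. □

Our last theorem puts no restriction on the values of the extension. Its proof uses the fact that the triangular matrix $(1/(l-i))_{i<l\le N}$ has row sums of order $\log N$, while its rectangular blocks $i\le k<l$ have bounded norm. The same fact underlies the unboundedness of the triangular projection [10].

**Theorem 3.3** *There are a bounded closed convex set $\mathbb K\subset\ell_2$ and a w.s.c. contraction $\mathcal T:\mathbb K\to\mathbb K$ such that no w.s.c. extension $\ell_2\to\ell_2$ of $\mathcal T$ is uniformly continuous.*

*Proof* **Step 1: The set.** For $N\ge2$, let $\Sigma_N$ be a copy of the set of strings $\sigma=(\sigma_1,\dots,\sigma_l)$ of signs $\pm1$, of length $|\sigma|=l\in\{1,\dots,N\}$. Let $\Sigma$ be the disjoint union of the $\Sigma_N$. We write $\sigma\prec\theta$ if both strings lie in the same $\Sigma_N$ and $\sigma$ is a proper initial segment of $\theta$. Put
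$$h_N=\sum_{j=1}^N\frac1j,\qquad\beta_N=\frac1{\sqrt N},\qquad\alpha_N=\frac{\beta_N}{h_N},$$
and write $\alpha_\sigma=\alpha_N$, $\beta_\sigma=\beta_N$ for $\sigma\in\Sigma_N$.

Let $\mathbb H$ have the orthonormal basis $\{e_\sigma,e_{\sigma,n}:\sigma\in\Sigma,\ n\in\mathbb N\}$. Let $\mathbb K_0$ consist of the vectors
$$x=\sum_\sigma\alpha_\sigma u_\sigma e_\sigma+\sum_{\sigma,n}\beta_\sigma w_{\sigma,n}e_{\sigma,n}$$
whose coefficients $u_\sigma,w_{\sigma,n}$ are non-negative and satisfy
$$\sum_{|\sigma|=1}u_\sigma\le1,\qquad u_{(\sigma,+1)}+u_{(\sigma,-1)}\le u_\sigma,\qquad\sum_nw_{\sigma,n}\le u_\sigma.\tag{17}$$
The middle condition is imposed for $\sigma\in\Sigma_N$ with $|\sigma|<N$. The set $\mathbb K_0$ is closed and convex. It is bounded, since
$$\|x\|^2\le2\sum_N\frac1N\sum_{\sigma\in\Sigma_N}u_\sigma\le2.$$
By (17), the coefficients $u$ do not increase along $\prec$, and $u_\sigma+u_\theta\le1$ for incomparable $\sigma,\theta$. So the strings with $u_\sigma>\frac12$ form a possibly empty chain
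$$\theta^1\prec\dots\prec\theta^p,\qquad|\theta^l|=l,\tag{18}$$
in a single $\Sigma_N$. If $w_{\sigma,n}>\frac12$, then $\sigma$ belongs to this chain and $n$ is determined by $\sigma$.

**Step 2: The mapping.** Put $\psi(s)=\min\{1,(4s-2)_+\}$ and $\varphi(s)=(4s-3)_+$. For $x\in\mathbb K_0$ define
$$g_\sigma(x)=\sum_{\theta\succ\sigma}\frac{\theta_{|\sigma|+1}\,\psi(u_\theta)}{|\theta|-|\sigma|},\qquad S(x)=\sum_{\sigma,n}\alpha_\sigma\,\varphi(w_{\sigma,n})\,g_\sigma(x)\,e_{\sigma,n}.$$
By (18), $|g_\sigma|\le h_N$ for $\sigma\in\Sigma_N$. Thus $S(x)$ has at most $N$ non-zero coordinates, each of modulus at most $\beta_N$, where $N$ is as in (18). Hence $\|S(x)\|\le1$. Each coordinate of $S$ is a continuous function of finitely many coordinates of $x$, so $S$ is w.s.c.

We show that $S$ is $17$-Lipschitz. Let $x(t)$, $0\le t\le1$, parametrize a segment in $\mathbb K_0$ affinely. A coefficient that exceeds $\frac12$ somewhere on the segment does so at an end point, so there are only finitely many such coefficients. We may therefore split $[0,1]$ into finitely many intervals, in whose interiors the sets of coefficients exceeding $\frac12$ and exceeding $\frac34$ do not change. There $S(x(t))$ is a polynomial in $t$.

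Fix such an interior on which $S\not\equiv0$, with chain (18). Let $k$ be the largest index such that $w_{\theta^k,n}>\frac34$ for some $n$. Only $\theta^1,\dots,\theta^k$ contribute to $S$. By (17), $u_{\theta^l}>\frac34$ for $l\le k$, so $\psi(u_{\theta^l})$ is constant for these $l$. Writing a dot for $d/dt$, we get
$$|\dot g_{\theta^i}|\le4\sum_{l=k+1}^p\frac{|\dot u_{\theta^l}|}{l-i},\qquad i\le k.$$
Since $l-i=(k+1-i)+(l-k)-1$, Lemma 2.7 and the product rule give
$$\|\dot S\|\le4\pi\alpha_N\Big(\sum_{l\le p}\dot u_{\theta^l}^2\Big)^{1/2}+4h_N\alpha_N\Big(\sum_{i\le k}\sum_n\dot w_{\theta^i,n}^2\Big)^{1/2}\le(4\pi+4)\|\dot x\|.$$
As $S(x(t))$ is continuous on $[0,1]$, integration proves the Lipschitz bound.

**Step 3: Extensions of $S$.** Let $F:\mathbb H\to\mathbb H$ be a w.s.c. extension of $S$, and fix $N$. We choose signs $s_1,\dots,s_N$ and integers $n_1,\dots,n_N$ inductively. With the notation
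$$\theta^k=(s_1,\dots,s_k)\in\Sigma_N,\qquad f_k=e_{\theta^k,n_k},\qquad x_k=\beta_N(f_1+\dots+f_k),$$
we require that
$$s_{i+1}\langle Fx_k,f_i\rangle<\alpha_N/2\quad\text{for all }i<k.\tag{19}$$
Start with $s_1=n_1=1$. Given stage $k<N$, choose $s_{k+1}$ with $s_{k+1}\langle Fx_k,f_k\rangle\le0$. Since $x_k+\beta_Ne_{\theta^{k+1},n}\rightharpoonup x_k$ as $n\to\infty$, any sufficiently large $n_{k+1}$ gives (19) at stage $k+1$.

The point $\bar x=x_N+\alpha_N\sum_{l\le N}e_{\theta^l}$ belongs to $\mathbb K_0$, and $\|\bar x-x_N\|=1/h_N$. For $i<N$ we have
$$\langle F\bar x,f_i\rangle=\langle S\bar x,f_i\rangle=\alpha_Ns_{i+1}h_{N-i}.$$
Hence (19) gives
$$\omega_F(1/h_N)^2\ge\|F\bar x-Fx_N\|^2\ge\frac1{Nh_N^2}\sum_{m=1}^{N-1}\Big(h_m-\frac12\Big)^2.$$
As $N\to\infty$, the right side tends to $1$ and $1/h_N\to0$. So $\omega_F(t)\ge1$ for every $t>0$.

**Step 4: A self-mapping.** Let $\mathbb B$ be the closed unit ball of $\mathbb H$. In $\mathbb H\oplus\mathbb H\cong\ell_2$ put
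$$\mathbb K=\mathbb K_0\times\mathbb B,\qquad\mathcal T(x,z)=(0,S(x)/20).$$
This is a w.s.c. contraction of $\mathbb K$ into itself. If $\widetilde{\mathcal T}$ is a w.s.c. extension, then the second component of $20\,\widetilde{\mathcal T}(x,0)$ is a w.s.c. extension of $S$. By Step 3, $\omega_{\widetilde{\mathcal T}}(t)\ge1/20$ for all $t>0$. □

## 4 Applications

We now return to the two problem classes treated in [12, Sect. 4], beginning with fixed point problems.

**Corollary 4.1** *The projection $P_{\mathbb K}$ is w.s.c. if and only if every $\mathcal T:\mathbb K\to\mathbb K$ that satisfies* (T1), (T2) *and $\operatorname{Fix}(\mathcal T)\neq\emptyset$ has an extension satisfying* (T1), *with some constant, and* (T2) *on $\mathbb E$. In that case the constant and the fixed point set can be preserved.*

*Proof* A contraction of $\mathbb K$ into itself has a fixed point, so the equivalence follows from Theorem 3.1 and Lemma 2.3. A fixed point $x$ of (2) satisfies $x=\mathcal NP_{\mathbb K}x\in\mathbb K$, and hence $\mathcal Tx=x$. □

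For variational inequalities, the weak continuity hypothesis in [12] takes the following form for an operator $\mathcal G$ on a closed convex set $\mathbb C$:

(G) $\limsup_n\langle\mathcal Gx_n,y-x_n\rangle\le\langle\mathcal Gp,y-p\rangle$ whenever $y\in\mathbb C$ and $x_n\rightharpoonup p$ in $\mathbb C$.

**Corollary 4.2** *Suppose that $P_{\mathbb K}$ is not w.s.c. Then some strongly monotone Lipschitz operator $\mathcal G:\mathbb K\to\mathbb E$ satisfies* (G) *on $\mathbb K$ but has no monotone Lipschitz extension satisfying* (G) *on $\mathbb E$. For the set of Theorem 3.3, one can choose $\mathcal G$ so that no uniformly continuous extension, monotone or not, satisfies* (G) *on $\mathbb E$.*

*Proof* Take $\mathcal G=I-\mathcal T$, with $\mathcal T$ the contraction constructed in Theorem 3.1 or Theorem 3.3, respectively. This operator is strongly monotone, Lipschitz and w.s.c. It satisfies (G) on $\mathbb K$, because
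$$\langle\mathcal Gx_n,y-x_n\rangle\le\langle\mathcal Gx_n,y-p\rangle-\langle\mathcal Gp,x_n-p\rangle\to\langle\mathcal Gp,y-p\rangle.$$

Let $\widetilde{\mathcal G}$ be a uniformly continuous extension satisfying (G) on $\mathbb E$. It is bounded on bounded sets. Given $x_n\rightharpoonup p$, consider a subsequence along which $\widetilde{\mathcal G}x_n\rightharpoonup g$ and $\langle\widetilde{\mathcal G}x_n,x_n\rangle$ converges. By (G), the linear functional $y\mapsto\langle g-\widetilde{\mathcal G}p,y\rangle$ is bounded above on $\mathbb E$. So $g=\widetilde{\mathcal G}p$.

Thus $I-\widetilde{\mathcal G}$ is a uniformly continuous w.s.c. extension of $\mathcal T$, and it is a pseudo-contraction if $\widetilde{\mathcal G}$ is monotone. Both assertions follow. □

**Remark 4.3** These results do not contradict the convergence theorems of [12]. For every $\mathbb K$, the extension (2) satisfies (T1) on $\mathbb E$ and (T2) on $\mathbb K$, and it makes scheme (1) well defined. The convergence proof uses weak continuity only along the feasible points $y_n$. Our results show that assuming (T2) or (G) on the whole space as well would exclude some problems, including contractive ones.

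## 5 Illustrations

**Example 5.1** The statements of Theorem 3.1 hold for closed affine subspaces and for finite intersections of closed half-spaces. They also hold for boxes in $\ell_2$, including the positive cone, since there the projection acts coordinatewise.

They fail for the unit ball of $L^2([0,1])$, which is the feasible set of [12, Example 5.3]. They also fail for the positive cone of $L^2([0,1])$. Indeed, if $r_n$ are the Rademacher functions, then $1+r_n\rightharpoonup1$ in this cone, while $r_n$ is at distance $1/\sqrt2$ from it. This violates (d) with $y=0$.

**Example 5.2** The estimate of Theorem 3.2 is attained. For the unit ball of $\ell_2$ we have $\rho(x)=(1-\|x\|^2)^{1/2}$. Taking $y=0$ in the proof gives $d=1$, so every w.s.c. retraction satisfies $\omega_R(t)\ge\sqrt{2t}$ for $0<t<1$.

For the reverse inequality we use the classical truncation retraction (cf. [2,3]). Identify $\ell_2$ with the functions in $L^2(0,\infty)$ that are constant on each $(k-1,k]$, and let $\Pi$ be the orthogonal projection onto this subspace. Put
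$$s(x)=\sup\Big\{s:\int_0^sx^2\le1\Big\},\qquad Rx=\Pi\big(x\mathbf 1_{(0,s(x))}\big).$$
If $\|x-x'\|\le t<1$ and $s(x)<s(x')$, then $\int_0^{s(x)}x'^2\ge(1-t)^2$. Therefore
$$\|Rx-Rx'\|^2\le t^2+1-(1-t)^2=2t.$$
The same bound is trivial when $s(x)=s(x')$. The $k$-th coordinate of $Rx$ depends only on $x_1,\dots,x_k$, so $R$ is w.s.c.

**Example 5.3** Let $\mathbb K=\{x\in\ell_2:x_k\ge0,\ \sum_kx_k\le1\}$. A w.s.c. retraction onto $\mathbb K$ exists, namely the nearest point map for the norm $(\sum_k2^{-k}x_k^2)^{1/2}$, which induces the weak topology on bounded sets. Here $\rho(0)=1$, whereas $\rho$ vanishes at the points $(e_1+\dots+e_m)/m$, which tend to $0$ in norm. By (15), no w.s.c. retraction onto $\mathbb K$ is uniformly continuous.

## 6 Conclusion

All weakly sequentially continuous strict pseudo-contractions on a closed convex set extend within their class precisely when the metric projection onto the set is weakly sequentially continuous. For bounded sets this means compactness, and compactness also characterizes the existence of a w.s.c. Lipschitz retraction. On a suitable weakly compact convex set, a w.s.c. contraction has no uniformly continuous w.s.c. extension at all. We have not classified the sets from which all w.s.c. Lipschitz mappings have w.s.c. Lipschitz extensions with unrestricted values and constants.

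## References

1. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
2. Benyamini, Y.: Simultaneously continuous retractions on the unit ball of a Banach space. J. Approx. Theory **38**, 28–42 (1983)
3. Benyamini, Y., Lindenstrauss, J.: Geometric Nonlinear Functional Analysis, vol. 1. American Mathematical Society, Providence (2000)
4. Browder, F.E., Petryshyn, W.V.: Construction of fixed points of nonlinear mappings in Hilbert space. J. Math. Anal. Appl. **20**, 197–228 (1967)
5. Censor, Y., Gibali, A., Reich, S.: The subgradient extragradient method for solving variational inequalities in Hilbert space. J. Optim. Theory Appl. **148**, 318–335 (2011)
6. Grünbaum, F., Zarantonello, E.H.: On the extension of uniformly continuous mappings. Michigan Math. J. **15**, 65–74 (1968)
7. Gutev, V.: Kirszbraun's intersection property and nonexpansive extensions. arXiv:2610.28862 (2026)
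8. Hardy, G.H., Littlewood, J.E., Pólya, G.: Inequalities, 2nd edn. Cambridge University Press, Cambridge (1952)
9. Kirszbraun, M.D.: Über die zusammenziehende und Lipschitzsche Transformationen. Fund. Math. **22**, 77–108 (1934)
10. Kwapień, S., Pełczyński, A.: The main triangle projection in matrix spaces and its applications. Studia Math. **34**, 43–68 (1970)
11. Matoušková, E.: Extensions of continuous and Lipschitz functions. Canad. Math. Bull. **43**, 208–217 (2000)
12. Rehman, H.u., Gibali, A., Kumam, P., Sitthithakerngkiet, K.: Two new extragradient methods for solving equilibrium problems. RACSAM **115**, 75 (2021)
13. Valentine, F.A.: A Lipschitz condition preserving extension for a vector function. Amer. J. Math. **67**, 83–93 (1945)
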